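# Round-Optimal Ghost Exchange for Cell-List Particle Methods, up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a particle method is parallelized by cell lists, each process of a $d$-dimensional grid must obtain the contents of its $3^d-1$ neighboring cells. We determine how many communication rounds this takes, up to an absolute additive constant. We assume one process per cell, a fully connected network, one communication partner at a time, and a schedule fixed in advance. On every periodic grid with at least three cells per side, the optimum is $d\log_\varphi 3+O(1)$ for one-way calls, where $\varphi$ is the golden ratio, and $d\log_2 3+O(1)$ for two-way calls. Our schedules also have optimal communication volume, up to a constant factor. The checkerboard scheme of Pahlke and Sbalzarini takes about $9^d$ one-way rounds, and the standard shift algorithm takes $2d$ two-way rounds. For grids with even sides, we further prove that $2d$ is optimal among translation-invariant schedules, that it is optimal among all two-way schedules for $d\le3$, and that it can be beaten for every $d\ge11$. The constants in the general theorem are very large.

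**Keywords:** particle methods, cell lists, distributed memory, halo exchange, gossiping, communication rounds

## 1 Introduction

Large particle simulations run on distributed-memory computers, where every message has a start-up cost. As a simulation is spread over more processors, the work per processor shrinks but this cost remains. The number of consecutive communication rounds per time step therefore limits scalability.

The usual way to distribute a particle method is the cell list [1]. Before computing interactions, the process owning a cell obtains copies ("ghosts") of the particles in all cells that touch it. Building on a formal definition of particle methods [2], Pahlke and Sbalzarini [3] analyzed such a scheme and its equivalence to the sequential algorithm. Their network is fully connected, but a process can talk to only one partner at a time. They avoid conflicts by running through $3^d$ checkerboard patterns, at a cost of $3^d(3^d-1)$ rounds, and remark that this prefactor is not optimal. We ask what the optimal prefactor is.

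The best method we know of is the shift algorithm [4]. It forwards data along one coordinate after another and takes $2d$ rounds if a process can send and receive simultaneously. Träff et al. [5] show that this is optimal when only face neighbors on a torus may communicate, and they raise the problem of minimizing rounds on stronger networks. When each of $n$ processes needs all the data, the problem is classical gossiping. It takes $\log_2n+O(1)$ rounds with two-way calls [6] and $\log_\varphi n+O(1)$ rounds with one-way calls [7, 8, 9], where $\varphi=(1+\sqrt5)/2$. Gossiping with neighbors only has been studied on hypercube networks [10]. Cell neighborhoods overlap without coinciding, so gossiping within disjoint groups does not directly solve our problem.

Here, we show that the overlap costs only a bounded number of rounds. On a periodic grid with at least three cells per side, all $3^d$-cell neighborhoods can be served simultaneously in the time that one isolated group of $3^d$ processes needs to gossip, plus an absolute constant (Theorem 1). This gives about $2.283\,d$ one-way rounds or $1.585\,d$ two-way rounds. To our knowledge, no schedule with fewer than $2d$ rounds was known for grids with long sides.

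On grids with even sides, any such schedule has to break translation symmetry, as the checkerboard does (Theorem 2). For these grids we also give explicit bounds in small dimensions (Theorem 3).

Several ingredients have precedents. The lower bound in Theorem 1 is the matrix-norm argument from gossiping [8, 9], and our basic round is the doubling or Fibonacci step of [6, 7]. Measuring a rectangle covering by square roots of areas, and switching between an efficient and a correcting covering, come from work on depth-2 circuits for Kronecker powers [11, 12, 13]. That work bounds circuit size. We use coverings to control the number of rounds with a fixed set of processes. Our conversion of arbitrary branching into branching by $2$ or $\varphi$ is related in spirit to state splitting [14] and to base conversion with bounded total loss [15]. All required statements are proved below.

## 2 Background

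### 2.1 Terminology and Notation

**Definition 1.** A **grid** of dimension $d\ge1$ is a set $V=\mathbb Z_{I_1}\times\dots\times\mathbb Z_{I_d}$ with all $I_l\ge3$. Its elements are **cells**. We write $x\sim y$ if $y-x\in\{-1,0,1\}^d$. The **neighborhood** $\mathcal N(x)=\{y:x\sim y\}$ has $3^d$ elements, including $x$.

**Definition 2.** Let $U$ be a grid of dimension $q$. A **rectangle** is a set $R=S_R\times T_R$ with nonempty $S_R,T_R\subseteq U$. A family of rectangles is a **covering** if it contains every pair $(x,y)$ with $x\sim y$ in one of its members. It is **exact** if it partitions the set of these pairs.

The **weight** of a covering is the largest of the numbers

$$
3^{-q/2}\sum_{R:\,x\in S_R}\sqrt{\frac{|T_R|}{|S_R|}},\qquad
3^{-q/2}\sum_{R:\,y\in T_R}\sqrt{\frac{|S_R|}{|T_R|}}\qquad(x,y\in U).
$$

Its **load** is the largest of the numbers

$$
3^{-q}\sum_{R:\,x\in S_R}|T_R|,\qquad 3^{-q}\sum_{R:\,y\in T_R}|S_R|\qquad(x,y\in U).
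$$

Every exact covering has load $1$. The covering by the rectangles $\{x\}\times\mathcal N(x)$ is exact and has weight $1$.

### 2.2 Communication in Distributed Particle Methods

The scheme of [3] assigns one process to each cell. A state transition has four stages:

1. The function $copy$ fetches the particles of the neighboring cells.
2. The function $step$ computes interactions and evolution.
3. The function $dist$ sorts the particles by their new cells.
4. The function $collect$ fetches the particles that have entered from neighboring cells.

Only $copy$ and $collect$ communicate. In both, every process needs one piece of data from each neighbor.

**Definition 3.** Each process starts with its own **item**. A **schedule** is a sequence of **rounds**, fixed independently of the contents of the items. A round consists of **calls** between disjoint pairs of processes, and any two processes may call each other. In a **one-way** call, a designated sender passes any items it knows to the receiver. In a **two-way** call, both partners do so.

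The **volume** of a schedule is the sum, over its rounds, of the largest number of items in a message. An **exchange schedule** for $V$ has one process per cell and ends with every $y$ knowing the items of all $x\sim y$.

One-way calls correspond to [3], where two processes may not read from each other simultaneously. In lower bounds on rounds, we may assume that every sender passes everything it knows.

**Notation 1.** We put $\mu=\varphi$ for one-way calls and $\mu=2$ for two-way calls. We set $\nu=\mu-1\in[\frac12,1]$. The least number of rounds of an exchange schedule for $V$ is $\mathrm{opt}_\mu(V)$.

Exchange schedules compose. An exchange along some of the coordinates, followed by an exchange of everything learned along the others, is an exchange for the whole grid. The **shift algorithm** does this one coordinate at a time. The edges of a cycle split into three matchings, so six one-way rounds per coordinate suffice. On an even cycle, two two-way rounds suffice.

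## 3 Ghost Exchange Along Shared Routes

In each coordinate, the shift algorithm spends two doublings to achieve a branching factor of three. We avoid this rounding loss by representing each branching point by many processes. A large group can be divided into almost exact thirds, and the relative error decreases with the size of the group.

The difficulty is that there are no spare processes. Large groups can be afforded only at branching points that are shared by many pairs of cells. We therefore first choose routes with much sharing and then turn them into calls.

**Definition 4.** A **plan** for $V$ is a directed graph whose nodes are arranged in layers $0,1,\dots$, with every edge leading from one layer to the next. The first layer (**sources**) and the last layer (**sinks**) are copies of $V$. A **route** is a path from a source to a sink. Every node must lie on a route, and there must be a route from $x$ to $y$ whenever $x\sim y$.

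Let $\alpha(v)$ be the number of paths from $v$ to the sinks, and let $\beta(v)$ be the number of paths from the sources to $v$. A **$(D,\Delta,E)$-plan** satisfies the following conditions.

- **(P1)** $\alpha(x)\le D$ for every source $x$, and $\beta(y)\le D$ for every sink $y$.
- **(P2)** $\alpha(u)\le\Delta\,\alpha(v)$ and $\beta(v)\le\Delta\,\beta(u)$ for every edge $u\to v$.
- **(P3)** There are numbers $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le E$ such that $\sqrt{\alpha(v)\beta(v)/D}\ge1/\varepsilon_j$ for every node $v$ of layer $j$.

The product $\alpha(v)\beta(v)$ counts the routes through $v$. The node $v$ will receive $O(\alpha(v)\beta(v)/D)$ processes, and (P3) makes the resulting rounding errors summable. These processes are arranged as follows.

**Definition 5.** A **line** of **width** $K$ consists of $2K$ processes in a **front row** and a **back row**, each with positions $0,\dots,K-1$. It **carries** an item with **reach** $\ell>0$ if, for some integer $s$, the front positions $s,\dots,s+\lceil\ell\rceil-1$ and the back positions $s,\dots,s+\lceil\nu\ell\rceil-1$ exist and know the item.

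Concatenating lines needs no communication and preserves the reach of every item. We call a process **fresh** if it has not been used before.

### 3.1 Lemmata

We state the auxiliary results here and prove them in Appendix A.

**Lemma 1.** *Let each of $n$ processes start with one item, and let the vector $k_t$ list how many items each process knows after round $t$. Then $\|k_t\|_2\le\mu\|k_{t-1}\|_2$. In particular, the entries of $k_r$ sum to at most $n\mu^r$.*

**Lemma 2.** *There are absolute constants $q\in\mathbb N$ and $\rho\in[0.9,1)$ such that every grid of dimension $q$ has an exact covering of weight at most $\rho$.*

The symbols $q$ and $\rho$ denote these constants from now on.

**Lemma 3.** *Every grid of dimension $q$ has a covering of weight at most $\rho$ and load at most $2^q$ whose rectangles satisfy $|S_R|,|T_R|\le5^q$ and $|S_R||T_R|\ge8^q$.*

We call this the **coarse** covering. It creates sharing reliably, but it wastes routes. The exact covering wastes nothing, but it creates sharing only on average. Combining them gives a plan.

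**Lemma 4.** *There are absolute constants $M,\Delta,E$ such that, for all $n\ge1$, every grid of dimension $nq$ has a $\big((1+M)3^{nq},\Delta,E\big)$-plan.*

**Lemma 5.** *Consider a line of width $K$ that carries a set of items with reach $\ell\ge1$.*

*(a) **Growth.** One round and $2\lceil\nu\ell\rceil$ fresh processes turn it into a line of width $K+\lceil\nu\ell\rceil$ that carries these items with reach $\mu\ell$. If front processes knew at most $A$ items each and back processes at most $\nu A$, the same holds afterwards with $\mu A$ in place of $A$.*

*(b) **Splitting.** Let $p_1,\dots,p_m>0$ sum to $1$, with $m\le\Delta$ and $p_i\ell>2\Delta$ for all $i$. Without communication, the line can be partitioned into $m$ lines. The $i$-th has width at most $p_iK+1$ and carries these items with reach $p_i\ell-2\Delta$. No process changes its row.*

**Lemma 6.** *For all $\Delta,E$ there is a constant $C_1\ge2$ with the following property. For every $(D,\Delta,E)$-plan for a grid $V$, there is a schedule on at most $C_1|V|$ processes with at most $\log_\mu D+C_1$ rounds and volume at most $C_1D$. It has $2|V|$ distinct processes $\mathrm{in}(x)$ and $\mathrm{out}(y)$, where $x,y\in V$, and $\mathrm{out}(y)$ learns the item of $\mathrm{in}(x)$ whenever $x\sim y$. The other processes need no items of their own.*

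### 3.2 Proof of correctness and optimality

**Theorem 1.** *There is an absolute constant $C$ such that, for every periodic grid $V$ of dimension $d$ with all sides at least $3$, and for $\mu\in\{\varphi,2\}$,*

$$
d\log_\mu3\;\le\;\mathrm{opt}_\mu(V)\;\le\;d\log_\mu3+C .
$$

*The upper bound is attained by a schedule of volume at most $C\,3^d$.*

*Proof.* At the end of an exchange schedule, every process knows at least $3^d$ items. Lemma 1 gives the lower bound.

For the upper bound, take $M,\Delta,E$ from Lemma 4 and the corresponding $C_1$ from Lemma 6. Put $m_0=\lceil\log_2C_1\rceil$. If $d<m_0+q$, the shift algorithm has bounded length and volume, and we are done.

Otherwise, write $d=m+nq$ with $m_0\le m<m_0+q$ and $n\ge1$. Split $V=V_0\times V'$, where $V_0$ consists of the first $m$ coordinates. These coordinates will supply the additional processes that Lemma 6 requires.

Cut each cycle of $V_0$ into arcs of length $2$ or $3$. Their products partition $V_0$ into blocks $B$ with $C_1\le2^m\le|B|\le3^m$. Choose distinct cells $b,b'$ in each block. The schedule has four stages, and the last three run in parallel on the disjoint sets $B\times V'$.

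1. Run the shift algorithm along $V_0$. This takes at most $6m$ rounds.
2. For each $x\in V'$, let the other processes of $B\times\{x\}$ send what they know to $(b,x)$, one after another. This takes at most $3^m$ rounds. Call the items now known to $(b,x)$ the *bundle* of $x$.
3. Apply Lemma 6 to the plan for $V'$ from Lemma 4, treating each bundle as one item. The set $B\times V'$ has at least $C_1|V'|$ processes. We can therefore assign the processes of the lemma injectively to it, with $\mathrm{in}(x)=(b,x)$ and $\mathrm{out}(y)=(b',y)$.
4. For each $y\in V'$, let $(b',y)$ send the received bundles to the other processes of $B\times\{y\}$, one after another. This takes at most $3^m$ rounds.

Let $(a',x)\sim(a,y)$, and let $B$ be the block containing $a$. The item of $(a',x)$ reaches $(a,x)$ in stage 1, $(b,x)$ in stage 2, $(b',y)$ in stage 3, and $(a,y)$ in stage 4. Hence this is an exchange schedule. Its number of rounds is at most

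$$
nq\log_\mu3+\log_\mu(1+M)+C_1+6m+2\cdot3^m .
$$

Since $m$ is bounded, this is at most $d\log_\mu3+O(1)$.

Stages 1 and 2 have bounded length, so their volume and the size of a bundle are bounded. Stage 3 has volume $O(3^d)$ by Lemma 6. Each output process therefore receives $O(3^d)$ items, and stage 4 also has volume $O(3^d)$. ∎

The upper bound also holds for the non-periodic grids of [3] with all $I_l\ge3$, because they have fewer neighboring pairs. There, Lemma 1 gives $\mu^r\ge\prod_l(3-2/I_l)$. If in addition all $I_l\ge d$, this product is at least $3^{d-1}$, so the optimum is again $d\log_\mu3+O(1)$.

## 4 Bounds on Time Complexity and Restricted Schedules

We first apply Theorem 1 to particle methods. For $copy$, the item of a process is its tuple of particles. For $collect$, it is its storage after $dist$. After an exchange, each process holds every input of these functions and can evaluate them locally, in the original order. Replacing the checkerboard by any exchange schedule thus leaves all computed states unchanged.

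Suppose that each process has its own processor, that an item contains at most $n_{\max}$ particles, and that a message of $k$ particles takes time $\tau_0+k\tau_1$. On grids with all sides at least $3$, the communication time of a state transition is then at most

$$
2\tau_0\,(d\log_\mu3+C)+2\tau_1\,C\,3^d\,n_{\max}.
$$

The corresponding bound for the checkerboard has order $9^d$ in both terms. The volume $O(3^d)$ of an exchange is optimal up to a constant factor, since each process must receive $3^d-1$ items.

Encoding the messages cannot reduce the number of rounds. Consider the particle method in which each particle counts the particles within the cutoff radius. Its result in cell $y$ depends on every cell $x\sim y$, because two particles can lie near a common corner. In a schedule fixed in advance, such a dependence requires a chain of calls from $x$ to $y$.

Next, we show that unequal roles for the processes are necessary. Following [5], an **isomorphic** schedule is given by offsets $v_1,\dots,v_r\in V$. In round $t$, every process $x$ sends to $x+v_t$ and simultaneously receives from $x-v_t$. A machine that permits this for arbitrary partners can also execute two-way calls.

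**Theorem 2.** *On a grid with even sides, the shortest isomorphic exchange schedule has exactly $2d$ rounds.*

*Proof.* The offsets $\pm e_1,\dots,\pm e_d$ give $2d$ rounds. Conversely, an item travels by a subset sum of the offsets, so every vector in $\{-1,0,1\}^d$ must be such a sum. Since the sides are even, we can reduce modulo $2$ and obtain a linear map

$$
\mathbb F_2^r\to\mathbb F_2^d,\qquad\xi\mapsto\sum_t\xi_tv_t .
$$

It is onto, because all vectors in $\{0,1\}^d$ are subset sums. Each fiber therefore has $2^{r-d}$ elements. The $2^d$ vectors in $\{-1,1\}^d$ are distinct in $V$, so they come from distinct subsets. All these subsets lie in the fiber over $(1,\dots,1)$. Hence $2^{r-d}\ge2^d$. ∎

Finally, we give bounds that do not involve the constant $C$.

**Theorem 3.** *Let $V$ be a grid of dimension $d$ with even sides.*

*(a) If $d\le3$, then $\mathrm{opt}_2(V)=2d$.*

*(b) If $d=3j+5$ with $j\ge0$, then $\mathrm{opt}_2(V)\le5j+11$. Moreover, $\mathrm{opt}_2(V)<2d$ for every $d\ge11$.*

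*(c) We have $\mathrm{opt}_\varphi(V)\le3d+1$. If $d=3$, then $8\le\mathrm{opt}_\varphi(V)\le10$.*

*Proof.* (a) The shift algorithm gives the upper bound. In a shortest schedule, the first round contains a call between some $x\ne x'$. From then on, their two items are known to the same processes. This set at most doubles in each round and must eventually contain $\mathcal N(x)\cup\mathcal N(x')$. All sides are at least $4$, so this union has at least $4\cdot3^{d-1}$ cells. Thus $2^r\ge4,12,36$ for $d=1,2,3$.

(b) Write a cell as $(2z+c,y)$. Here $2z+c$ lists the first five coordinates, with $c\in\{0,1\}^5$, and $y$ lists the other $3j$. Let $\bar c$ be the complement of $c$. There are $16$ complementary pairs, while $\{-1,0,1\}^3$ consists of zero and $13$ opposite pairs. We can therefore choose a surjection

$$
v:\{0,1\}^5\to\{-1,0,1\}^3\qquad\text{with}\qquad v(\bar c)=-v(c).
$$

Let $v_i(c)\in\mathbb Z^{3j}$ equal $v(c)$ in each of the first $i$ triples of coordinates and zero elsewhere. For each $i=0,\dots,j$, the groups

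$$
G_i(z,y)=\{(2z+c,\;y+v_i(c)):c\in\{0,1\}^5\}
$$

partition $V$. In phase $i$, every group $G_i(z,y)$ shares all its knowledge in five rounds, one for each bit of $c$.

For $i\ge1$, member $c$ of $G_i(z,y)$ belongs to $G_{i-1}(z,y+v_i(c)-v_{i-1}(c))$. As $c$ varies, this displacement takes every value of $\{-1,0,1\}^3$ in the $i$-th triple. By induction, after phase $j$ all members of $G_j(z,y)$ know the items of all cells $(2z+c',y')$ with $c'\in\{0,1\}^5$ and $y'\sim y$.

In one more round, $(2z+c,y)$ calls $(2z+\bar c,\,y-v_j(c))$. These calls form a perfect matching, because $v_j(\bar c)=-v_j(c)$. For the same reason, the partner belongs to $G_j(z,y)$.

Finally, for each of the first five coordinates, use one round on the pairs $\{2k+1,2k+2\}$ of that coordinate. This completes the exchange in $5(j+1)+1+5$ rounds. For $j=2$, we obtain $21$ rounds in dimension $11$. Each further coordinate costs two rounds by the shift algorithm.

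(c) Write a cell as $(a,y)$, where $a$ is its first coordinate. Two rounds give $(2z,y)$ and $(2z+1,y)$ the same knowledge. For each further coordinate $l$, let $(2z,y)$ receive from $(2z+1,y+e_l)$, receive from $(2z+1,y-e_l)$, and then send to $(2z+1,y)$. Two last rounds exchange knowledge between $(2z+1,y)$ and $(2z+2,y)$. The total is $3d+1$.

Suppose that seven rounds suffice for $d=3$. After the first round, $\|k_1\|_2^2\le\frac52|V|$. Lemma 1 gives

$$
\|k_6\|_2^2\le\tfrac52\varphi^{10}|V|<308\,|V|.
$$

At least half of the processes receive nothing in round seven, so they already know $27$ items after round six. Hence $\|k_6\|_2^2\ge\frac{729}{2}|V|$, a contradiction. ∎

## 5 Conclusions and Discussion

We determined the number of rounds of the cell-list ghost exchange on periodic grids with sides at least three, up to an absolute additive constant. In the one-way model of [3], the prefactor $3^d(3^d-1)$ can be replaced by $d\log_\varphi3+O(1)$, and no further improvement is possible beyond the constant. With two-way calls, the optimum is $d\log_23+O(1)$. One schedule attains both this number of rounds and the optimal order of volume.

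The constant in our proof is astronomically large, and we have not tried to reduce it. Theorem 1 thus describes the dependence on the dimension and does not provide a practical algorithm. For three-dimensional grids with even sides, Theorem 3 is the relevant statement. The six two-way rounds of the shift algorithm are optimal even on a fully connected network. With one-way calls, ten rounds suffice, compared with $702$ for the checkerboard, and at least eight are necessary.

Our lower bounds concern a single exchange whose schedule does not depend on the data. They do not cover methods that amortize a wider ghost layer over several time steps. Our upper bounds use the fully connected network and do not count local computation.

Two finite questions remain for grids with even sides. The one-way optimum in three dimensions is $8$, $9$ or $10$. The first dimension in which every such grid admits fewer than $2d$ two-way rounds lies between $4$ and $11$. It would also be useful to find a construction with a small additive constant.

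## Appendix A: Proofs of Lemmata

**Proof of Lemma 1.** Entrywise, $k_t\le M_tk_{t-1}$. After reordering the processes, $M_t$ is block diagonal, with blocks

$$
(1),\qquad\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix}
$$

for an idle process, a one-way call and a two-way call, respectively. Their spectral norms are $1$, $\varphi$ and $2$. This proves the first claim. The second follows from $\|k_0\|_2=\sqrt n$ and $\|k_r\|_1\le\sqrt n\,\|k_r\|_2$. ∎

**Proof of Lemma 2.** We construct exact coverings in dimension five that are good on average. We then use further coordinates to perform the averaging.

*Coverings in dimension five.* Let $U_0$ be a grid with sides $I_1,\dots,I_5$, and let $\kappa\in\mathbb Z^5$. In coordinate $l$, form the pairs

$$
\{\kappa_l+2i,\;\kappa_l+2i+1\},\qquad0\le i<\lfloor I_l/2\rfloor .
$$

If $I_l$ is even, every residue is paired. Otherwise, exactly the residue $\kappa_l-1$ is unpaired. A *block* is a product of five pairs. Put $\chi_\kappa(x)=1$ if $x$ lies in a block, and $\chi_\kappa(x)=0$ otherwise.

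Let $\mathcal P_\kappa$ consist of the following rectangles:

- $B\times B$ for every block $B$, of size $32\times32$;
- $\{x\}\times(\mathcal N(x)\setminus B)$ for every $x$ in a block $B$, of size $1\times211$;
- $\{x\}\times\mathcal N(x)$ for every $x$ in no block, of size $1\times243$.

This is an exact covering. Put

$$
\delta=\sqrt{243}-\sqrt{211}-1>0.062,\qquad n_\kappa(y)=\sum_{x\sim y}\chi_\kappa(x).
$$

The two sums in the definition of weight, without the factor $3^{-5/2}$, are

$$
f_\kappa(x)=\sqrt{243}-\delta\,\chi_\kappa(x),
$$

$$
g_\kappa(y)=\chi_\kappa(y)+\frac{n_\kappa(y)-32\chi_\kappa(y)}{\sqrt{211}}+\frac{243-n_\kappa(y)}{\sqrt{243}} .
$$

Both are affine functions of the values of $\chi_\kappa$. In each, the absolute values of the linear coefficients sum to less than $3$. If all values of $\chi_\kappa$ are replaced by a number $p$, both equal $\sqrt{243}-\delta p$.

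Take $p=\prod_l\big(2\lfloor I_l/2\rfloor/I_l\big)\ge(2/3)^5$, so that $\delta p>0.008$. If $\kappa$ is random and

$$
|\mathbb E\chi_\kappa(x)-p|\le0.001\quad\text{for all }x\in U_0,\tag{1}
$$

then

$$
\mathbb Ef_\kappa(x),\ \mathbb Eg_\kappa(y)\le\sqrt{243}-0.005\quad\text{for all }x,y\in U_0.\tag{2}
$$

*Nearly uniform translations.* Let $X$ be an integer constant plus $h$ independent Bernoulli variables, each with parameter $1/3$ or $2/3$. The characteristic function of each Bernoulli variable has modulus

$$
\psi(\vartheta)=\tfrac13\sqrt{5+4\cos\vartheta},
$$

which decreases on $[0,\pi]$. By Fourier inversion, for every modulus $I$ and residue $a$,

$$
\Big|\Pr(X\equiv a\bmod I)-\frac1I\Big|\le\frac2I\sum_{j=1}^{\lfloor I/2\rfloor}\psi(2\pi j/I)^h\le\frac1\pi\int_0^\pi\psi(\vartheta)^h\,d\vartheta .
$$

The last expression does not depend on $I$ and tends to zero as $h\to\infty$. Fix $h$ such that it is at most $0.0002$. If $\kappa_1,\dots,\kappa_5$ are independent variables of this form, then $\mathbb E\chi_\kappa(x)$ is a product of five probabilities. Each is within $0.0002$ of the corresponding factor of $p$. Hence (1) holds.

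*The covering in dimension $q$.* Put $q=5+10h$, and write the given grid as $U_0\times U_1\times U_2$, with dimensions $5$, $5h$ and $5h$. Divide the coordinates of each of $U_1$ and $U_2$ into five groups of size $h$.

Define the parity of a residue modulo $I$ as the parity of its representative in $\{0,\dots,I-1\}$. Both parities occur among any three consecutive residues. For $a\in U_1$ and $b\in U_2$, let $\kappa_l(a,b)$ be the number of odd coordinates in the $l$-th groups of $a$ and $b$ together. Consider the rectangles

$$
\big(S\times\{a\}\times\mathcal N(b)\big)\times\big(T\times\mathcal N(a)\times\{b\}\big),
\qquad a\in U_1,\quad b\in U_2,\quad S\times T\in\mathcal P_{\kappa(a,b)} .
$$

They contain only neighboring pairs. A neighboring pair $(x_0,x_1,x_2)\sim(y_0,y_1,y_2)$ lies in exactly one of them, which has $a=x_1$ and $b=y_2$. The covering is therefore exact. The ratio of the sides of each rectangle is still $|T|/|S|$, so the two sums in the definition of weight are

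$$
\sum_{b\sim x_2}f_{\kappa(x_1,b)}(x_0)
\qquad\text{and}\qquad
\sum_{a\sim y_1}g_{\kappa(a,y_2)}(y_0).
$$

The coordinates of a uniformly random neighbor of a fixed cell are independent, and each is odd with probability $1/3$ or $2/3$. Each sum is thus $3^{5h}$ times an expectation to which (2) applies. Since $3^{q/2}=3^{5h}\sqrt{243}$, the weight is at most $\rho=1-0.005/\sqrt{243}$. ∎

**Proof of Lemma 3.** First consider one cycle. Partition it into arcs $S$ of length $2$ or $3$, and let $T=\bigcup_{x\in S}\mathcal N(x)$. The rectangles $S\times T$ form a covering.

For a cycle of length $3$, there is one rectangle, of size $3\times3$. Otherwise, the sizes are $2\times4$ or $3\times5$. Each cell lies in exactly one set $S$ and in at most two sets $T$, because three consecutive cells meet at most two arcs. In all cases, the load is at most $2$ and the weight is at most

$$
\max\{\sqrt2,\;2\sqrt{3/5}\}/\sqrt3<0.9 .
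$$

Now take products of these rectangles over the $q$ coordinates. Side lengths, weights and loads multiply, which proves the claim. ∎

**Proof of Lemma 4.** Write $V=U_1\times\dots\times U_n$, where every $U_i$ has dimension $q$. Put

$$
w=3^q,\qquad\theta=1/\rho\in(1,2),\qquad\sigma=\sqrt\rho<1 .
$$

*A tree of rectangles.* We build a tree of depth $n$. A node of depth $j$ is a sequence $Q=(R_1,\dots,R_j)$, where $R_i$ is a rectangle of $U_i$. Put

$$
s(Q)=\prod_i|S_{R_i}|,\qquad t(Q)=\prod_i|T_{R_i}|,\qquad z(Q)=\sqrt{\frac{(\theta w)^j}{s(Q)\,t(Q)}} .
$$

The root is the empty sequence and has $z=1$. The children of a node $Q$ of depth $j<n$ are the sequences $QR$, where $R$ runs through a covering of $U_{j+1}$. We use the exact covering if $z(Q)\le(\theta w)^{-1/2}$, and the coarse covering otherwise.

We have

$$
z(QR)=z(Q)\sqrt{\frac{\theta w}{|S_R||T_R|}} .
$$

By induction, $z\le1$ throughout the tree. For an exact step, this follows from the threshold. For a coarse step, it follows from $|S_R||T_R|\ge8^q\ge\theta w$.

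Fix $Q$ and $x\in U_{j+1}$. In the following sums, $R$ runs through those rectangles of the chosen covering that have $x\in S_R$. Both coverings have weight at most $\rho$, so

$$
\sum_R\frac{|T_R|}{w}\,z(QR)\le\rho\sqrt\theta\,z(Q)=\sigma z(Q).
$$

The exact covering has load $1$. The coarse covering has load at most $2^q$ and is used only when $\sqrt{\theta w}\,z(Q)>1$. In both cases,

$$
1\le\sum_R\frac{|T_R|}{w}\le1+2^q\sqrt{\theta w}\;z(Q).\tag{3}
$$

With $M=2^q\sqrt{\theta w}/(1-\sigma)$, these inequalities give

$$
\sum_R\frac{|T_R|}{w}\big(1+Mz(QR)\big)\le1+Mz(Q).\tag{4}
$$

Inequalities (3) and (4) also hold with $S_R$ and $T_R$ interchanged.

*The plan.* For $0\le j\le n$, layer $j$ consists of the pairs $(Q,x')$, where $Q$ has depth $j$ and $x'\in U_{j+1}\times\dots\times U_n$. Layer $2n-j$ consists of copies $(Q,x')^*$ of these pairs. For $j=n$, each pair is identified with its copy. For every child $QR$ of $Q$ and every $x''\in U_{j+2}\times\dots\times U_n$, the edges are

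$$
(Q,(x,x''))\to(QR,x'')\quad\text{for }x\in S_R,
$$

$$
(QR,x'')^*\to(Q,(y,x''))^*\quad\text{for }y\in T_R .
$$

Layers $0$ and $2n$ are copies of $V$. Given $x\sim y$ in $V$, descend the tree by choosing, at depth $j$, a rectangle that contains $(x_{j+1},y_{j+1})$. This yields a route from $x$ to $y$.

Let $Q$ have depth $j$. Directly from the edges,

$$
\beta\big((Q,x')\big)=s(Q),\qquad\alpha\big((Q,x')^*\big)=t(Q).
$$

Induction from the leaves, using (4), the lower bound in (3), and $z\le1$, gives

$$
1\le\frac{\alpha\big((Q,x')\big)}{t(Q)\,w^{n-j}}\le1+M,
\qquad
1\le\frac{\beta\big((Q,x')^*\big)}{s(Q)\,w^{n-j}}\le1+M.\tag{5}
$$

In particular, every node lies on a route. For $j=0$, (5) proves (P1) with $D=(1+M)w^n$.

All rectangles of both coverings have sides at most $5^q$. Along an edge, one of $\alpha,\beta$ thus changes by a factor of at most $5^q$. By (5), the other changes by a factor of at most $(1+M)w$. This proves (P2) with $\Delta=(1+M)5^q$.

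Finally, every node of layer $j$ or $2n-j$ satisfies

$$
\alpha\beta\ge s(Q)\,t(Q)\,w^{n-j}\ge\theta^jw^n ,
$$

because $z(Q)\le1$. Hence (P3) holds with $\varepsilon_j=\varepsilon_{2n-j}=\sqrt{1+M}\,\theta^{-j/2}$. These numbers sum to at most $E=2\sqrt{1+M}/(1-\theta^{-1/2})$. ∎

**Proof of Lemma 5.** (a) Put $L=\lceil\ell\rceil$ and $L'=\lceil\nu\ell\rceil$. Prepend $L'$ fresh processes to the front row, append $L'$ fresh processes to the back row, and renumber both rows from zero. An item with starting position $s$ is now known at the back positions $[s,s+L')$ and at the front positions $[s+L',s+L'+L)$.

Let each front process call the back process at the same position. In the one-way model, the front process is the sender. Afterwards, the back row knows the item on $[s,s+L+L')$, and $L+L'\ge\lceil\mu\ell\rceil$.

In the two-way model, the front row knows the item on the same interval, and we are done.

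In the one-way model, move the $L'$ prepended processes to the end of their row. This row again knows the item on $[s,s+L)$. Now exchange the names of the rows. Since $\nu\mu=1$ for $\mu=\varphi$, we have $L=\lceil\nu\mu\ell\rceil$, as required.

A receiver knows at most $A+\nu A=\mu A$ items after the round. A one-way sender still knows at most $A=\nu\mu A$. This proves the last claim.

(b) Color the positions in increasing order, using the same color in both rows. Let $n_i(k)$ count color $i$ among the first $k$ positions. Give the next position a color with $n_i(k)\le p_ik$. Such a color exists, because both sides sum to $k$ over all $i$.

By induction, $n_i(k)\le p_ik+1$. Summing this over the other colors gives $n_i(k)\ge p_ik-(m-1)$. Every interval of $L$ positions therefore contains at least $p_iL-\Delta$ positions of color $i$.

The positions of color $i$, in their original order, form the $i$-th line. Its width is at most $p_iK+1$. In both of its rows, an item is known on consecutive positions beginning with the first position of color $i$ at or after $s$. There are at least $p_i\ell-\Delta$ such front positions. Since $\nu\ge\frac12$, there are at least

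$$
p_i\nu\ell-\Delta\ge\nu(p_i\ell-2\Delta)
$$

such back positions. ∎

**Proof of Lemma 6.** For a node $v$, put

$$
h(v)=\sqrt{\frac{\alpha(v)\beta(v)}{D}},\qquad
\tau(v)=\left\lceil\log_\mu\sqrt{\frac{D\,\beta(v)}{\alpha(v)}}\right\rceil .
$$

Then

$$
h(v)\le\alpha(v)\mu^{\tau(v)}/D\le2h(v).\tag{6}
$$

Along an edge, $\alpha$ does not increase and $\beta$ does not decrease, so $\tau$ does not decrease. By (P1), we have $\tau\ge0$ at the sources and $\tau\le\tau_{\max}:=\lceil\log_\mu D\rceil$ at the sinks. Also, $h\le1$ at sources and sinks. By (P2), all in-degrees and out-degrees are at most $\Delta$.

Define

$$
c=3\Delta^2E,\qquad
c_j=c-2\Delta^2\sum_{i<j}\varepsilon_i\ge\Delta^2E,\qquad
b_j=10c\Delta\sum_{i\le j}\varepsilon_i .
$$

For $v$ in layer $j$, put $\ell(v)=c_j\alpha(v)\mu^{\tau(v)}/D$. By (6) and (P3),

$$
1\le\ell(v)\le2c\,h(v)\le2c\,\varepsilon_j\,h(v)^2.\tag{7}
$$

We establish the following invariant by induction on the layers. Time $\tau$ means the moment after round $\tau$.

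> At time $\tau(v)$, each node $v$ of layer $j$ has a line of width at most $b_jh(v)^2$. This line carries, with reach $\ell(v)$, the item of every source that has a path to $v$.

*Sources.* Give a source $x$ a line of width $\lceil\ell(x)\rceil$. By (7), this is at most $2\ell(x)\le b_0h(x)^2$. Since $h(x)\le1$, the line has at most $8c$ processes. A separate process $\mathrm{in}(x)$ informs them one after another, in preliminary rounds before time $0$. The line then waits until time $\tau(x)$.

*Inductive step.* Let $u$ be a node of layer $j$ that is not a sink. At time $\tau(u)$, split its line among the edges $u\to v$, with proportions $\alpha(v)/\alpha(u)$. These sum to $1$. For one such edge, put $X=\alpha(v)\mu^{\tau(u)}/D$. By (P2), (6) and (P3),

$$
X\ge\frac{h(u)}{\Delta}\ge\frac1{\Delta\varepsilon_j}.
$$

Lemma 5(b) therefore applies, and the piece for this edge has reach at least

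$$
c_jX-2\Delta\ge(c_j-2\Delta^2\varepsilon_j)X=c_{j+1}X\ge1 .
$$

Starting from reach $c_{j+1}X$, apply Lemma 5(a) to this piece in each of the next $\tau(v)-\tau(u)$ rounds. At time $\tau(v)$, its reach is $\ell(v)$. A growth step at reach $\ell'\ge1$ adds at most $2\ell'$ to the width, so the total increase is at most

$$
2\ell(v)\sum_{i\ge1}\mu^{-i}=\frac{2\ell(v)}{\nu}\le4\ell(v).
$$

The line of $v$ is the concatenation of the pieces on its incoming edges. It carries all required items. Using $\sum_{u\to v}\beta(u)=\beta(v)$ and (7), its width is at most

$$
\sum_{u\to v}\left(\frac{\alpha(v)}{\alpha(u)}\,b_j\,\frac{\alpha(u)\beta(u)}{D}+1+4\ell(v)\right)
\le b_jh(v)^2+5\Delta\,\ell(v)\le b_{j+1}h(v)^2 .
$$

This proves the invariant.

Splitting and concatenation take no time. At any moment, each process belongs to at most one line or piece. The calls of each round are therefore disjoint.

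*Sinks.* The line of a sink $y$ has at most $20c\Delta E$ processes, since $h(y)\le1$. After time $\tau_{\max}$, they send their items to a separate process $\mathrm{out}(y)$, one after another. This process then knows the items of all $x\sim y$. The total number of rounds is at most

$$
8c+\lceil\log_\mu D\rceil+20c\Delta E .
$$

*Number of processes.* The fresh processes used to build the line of a node $v$ in layer $j$ number at most

$$
8\Delta\,\ell(v)\le16c\Delta\,\varepsilon_j\,h(v)^2 .
$$

Every route meets each layer exactly once, and there are at most $D|V|$ routes by (P1). Hence the sum of $h(v)^2$ over a layer is at most $|V|$. Including inputs and outputs, we use at most $(16c\Delta E+2)|V|$ processes.

*Volume.* At time $0$, every process knows at most one item. By Lemma 5, at time $\tau\le\tau_{\max}$ each front process knows at most $2\mu^\tau$ items, and each back process at most $2\nu\mu^\tau$. The rounds between times $0$ and $\tau_{\max}$ thus have volume at most

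$$
2\mu^{\tau_{\max}}/\nu\le8D .
$$

Each preliminary message contains one item, and each final message contains at most $2\mu^{\tau_{\max}}\le4D$ items. All bounds hold with a constant $C_1$ depending only on $\Delta$ and $E$. ∎

## References

[1] R. W. Hockney and J. W. Eastwood. *Computer Simulation Using Particles.* Institute of Physics Publishing, 1988.

[2] J. Bamme and I. F. Sbalzarini. A mathematical definition of particle methods. arXiv:2105.05637, 2021.

[3] J. Pahlke and I. F. Sbalzarini. Proven distributed memory parallelization of particle methods. arXiv:2401.02180, 2024.

[4] S. Plimpton. Fast parallel algorithms for short-range molecular dynamics. *J. Comput. Phys.* 117 (1995), 1–19.

[5] J. L. Träff, A. Carpen-Amarie, S. Hunold, and A. Rougier. Message-combining algorithms for isomorphic, sparse collective communication. arXiv:1606.07676, 2016.

[6] W. Knödel. New gossips and telephones. *Discrete Math.* 13 (1975), 95.

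[7] R. C. Entringer and P. J. Slater. Gossips and telegraphs. *J. Franklin Inst.* 307 (1979), 353–360.

[8] S. Even and B. Monien. On the number of rounds necessary to disseminate information. *Proc. SPAA* (1989), 318–327.

[9] D. W. Krumme, G. Cybenko, and K. N. Venkataraman. Gossiping in minimal time. *SIAM J. Comput.* 21 (1992), 111–139.

[10] S. Fujita, S. Pérennes, and J. G. Peters. Neighbourhood gossiping in hypercubes. *Parallel Process. Lett.* 8 (1998), 189–195.

[11] S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.* 9 (2013), 1–123.

[12] J. Alman, Y. Guan, and A. Padaki. Smaller low-depth circuits for Kronecker powers. arXiv:2211.05217, 2022.

[13] I. S. Sergeev. Notes on the complexity of coverings for Kronecker powers of symmetric matrices. arXiv:2212.01776, 2022.

[14] R. Adler, D. Coppersmith, and M. Hassner. Algorithms for sliding block codes. *IEEE Trans. Inform. Theory* 29 (1983), 5–22.

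[15] Y. Dodis, M. Pătraşcu, and M. Thorup. Changing base without losing space. *Proc. STOC* (2010), 593–602.
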